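# Learning Stable Matchings in Few Rounds with Unobserved Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized labor markets and communication networks, agents must reach a stable matching by sending short messages to potential partners, without seeing anyone else's preferences. We study how many rounds this takes. With $n$ agents and preference lists of length at most $\Delta$, deferred acceptance can need order $n^2$ rounds, and it stabilizes all but an $\epsilon$ fraction of the agents in $O(\Delta/\epsilon)$ rounds. We construct a procedure that attains the latter guarantee in $O(\epsilon^{-1}\log^3\Delta)$ rounds with $O(\log\Delta)$ shared random bits. The dependence on $\epsilon$ is optimal. We first build a set-membership estimator from the linear inequalities that stable choices satisfy. We then let a randomly chosen side of the market cut its lists at the estimated medians, which halves the market and harms few agents. Three deterministic results follow. The worst-case round complexity of exact stable matching with logarithmic-size messages is $\widetilde\Theta(n)$. Stable matching has an approximation scheme with polylogarithmic parallel depth and near-linear work. Serial dictatorship and the lexicographically first maximal matching can be computed exactly in depth $\widetilde O(\sqrt n)$, even on dense graphs.

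## 1. Introduction

Market designers ask for stability because an assignment is unlikely to last when two participants would both prefer to abandon it for each other. Gale and Shapley (1962) showed that a stable matching always exists and can be reached through proposals and rejections. Their procedure needs no central authority, but it can be slow. One rejection may start a chain that runs through almost every preference list, one entry per round.

Existing work shortens the process by restricting the market or weakening the goal. Stopping deferred acceptance early works well when lists are short (Floréen et al. 2010, Hassidim et al. 2016). For long lists, polylogarithmically many rounds suffice to make a small fraction of the *pairs* blocking (Ostrovsky and Rosenbaum 2015), but that guarantee allows every *agent* to belong to many blocking pairs. For exact stability on general networks, the worst-case number of rounds has, to our knowledge, remained between $\Omega(n)$ and $O(n^2)$.

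Our goal is to close these gaps by treating the agents' stable payoffs as hidden quantities to be estimated. Our approach loosely resembles that of Dogan, Shen, and Aswani (2023), who steer an agent whose rewards are never observed. They estimate the rewards by an arbitrary solution of the linear inequalities implied by optimal choice, and they determine what those inequalities identify. They then shrink the remaining uncertainty by random interventions and pad the estimate before acting on it. We answer two questions:

1. How many rounds does a market need to become exactly stable for all but an $\epsilon$ fraction of its agents?
2. How many rounds does it need to become stable for all of them?

### 1.1 Motivating Applications

#### 1.1.1 Decentralized Hiring

An employer and a candidate can contact each other directly, but every exchange takes time. A useful procedure should finish after few exchanges even when lists are long. It should also identify the participants for whom it has failed, so that they can be handled separately. Our procedure outputs this set, and no two participants outside it form a blocking pair.

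#### 1.1.2 Assignment by Priority

Rooms and course seats are often allocated by letting applicants choose one at a time in a fixed order. Each choice may depend on all earlier ones, which makes this rule, called serial dictatorship, difficult to parallelize. Our method computes its exact outcome in about $\sqrt n$ parallel steps for any order.

### 1.2 Main Contributions and Outline

***Locally computable estimator.*** Section 2 introduces the market and an estimator defined by one linear inequality per pair. The inequalities do not determine who is matched to whom, but even their approximate solutions determine who is matched. The agents reach accuracy $\beta$ in $O(\beta^{-1}\log\Delta)$ rounds.

***Few-round stable outcomes.*** Section 3 turns the estimator into a randomized bisection of all preference lists. Its main step, Proposition 5, bounds the damage done by a cut in terms of the estimator's loss, with no dependence on list length. Theorem 2 and Proposition 6 answer the first question up to logarithmic factors.

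***Exact and parallel computation.*** Section 4 answers the second question up to logarithmic factors and gives the parallel algorithms.

| Task | Best earlier bound known to us | This paper |
|---|---|---|
| Stability for all but an $\epsilon$ fraction, rounds | $O(\Delta/\epsilon)$ | $O(\epsilon^{-1}\log^3\Delta)$ |
| Exact stability, rounds | $O(n^2)$ | $O(n\log^3\Delta)$ |
| Stability for all but an $\epsilon$ fraction, depth on complete lists | $\widetilde O(n)$ | $\widetilde O(1/\epsilon)$ |
| Exact greedy matching, depth on dense graphs | $\widetilde O(n)$ | $\widetilde O(\sqrt n)$ |

Section 5 discusses what remains open. All proofs are in the Appendix. We have not optimized the constants.

### 1.3 Related Literature

***Distributed Stable Matching.*** Kipnis and Patt-Shamir (2009) prove a lower bound of $\widetilde\Omega(\sqrt n)$ rounds on networks of logarithmic diameter. They also give an $O(n/\epsilon)$-round algorithm that tolerates blocking pairs with small gains in rank. Floréen et al. (2010) obtain at most $\epsilon$ blocking pairs per matched pair in $O(\Delta^2/\epsilon)$ rounds. Hassidim et al. (2016) disqualify a small fraction of the agents when lists are short, which is the kind of approximation we adopt. Lemma 2 below is the standard argument behind such results. Amira et al. (2010) obtain $O(\sqrt n)$ rounds on a complete bipartite network when preferences come from edge weights; their model does not charge for local computation. Message size matters throughout, since with unbounded messages one can simply collect and solve low-diameter pieces of the market.

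***Parallel Stable Matching.*** Whether stable matching is in NC is a long-standing question (Gusfield and Irving 1989). Its decision version and that of lexicographically first maximal matching are complete for comparator circuits (Mayr and Subramanian 1992, Cook et al. 2014). With $m$ acceptable pairs, Feder et al. (2000) achieve depth $\widetilde O(\sqrt m)$ by an interior-point method. Greedy matching has polylogarithmic depth under a *random* order (Blelloch et al. 2012), whereas our order is arbitrary. Our repair step in Theorem 4 follows a single change by pointer jumping, an idea used by Mayr and Subramanian.

***Set-Membership Estimation and Linear Programming.*** Our estimator, like that of Dogan et al. (2023), is defined through revealed-preference inequalities. Our inequalities are due to Vande Vate (1989) and Rothblum (1992). Proposition 1 is the calculation behind the self-duality found by Roth et al. (1993). Teo and Sethuraman (1998) arrange an exact fractional solution along intervals and round it at a common quantile. Algorithm 1 is an entropic extragradient method (Nemirovski 2004), and general positive linear programming (Young 2001) offers an alternative with a worse dependence on accuracy. The new step is to use inexact solutions, which quantile rounding does not handle, to halve the market repeatedly.

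### 1.4 Mathematical Notation

Vectors are written in bold, and $\langle\cdot,\cdot\rangle$ is the standard inner product. We write $t^+=\max\{t,0\}$. The symbols $\widetilde O$, $\widetilde\Omega$, and $\widetilde\Theta$ hide powers of $\log n$. A matching $\mu$ is identified with its indicator vector $\boldsymbol\mu$. A vector defined on a subset of the pairs is extended by zeros. Depth and work refer to a deterministic PRAM.

## 2. The Matching Market and Agents' Estimation

We first describe the market, and then define the estimator and establish its properties.

### 2.1 The Market with Hidden Preferences

A market is a bipartite graph with sides $\mathcal A$ and $\mathcal B$, $n$ agents in total, and a set $\mathcal E$ of $m\ge1$ acceptable pairs. Each agent $v$ has a strict order $\succ_v$ on the pairs containing it and prefers each of them to being unmatched. Every agent belongs to at most $\Delta$ pairs, where $2\le\Delta\le n$.

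A pair $e\notin\mu$ *blocks* a matching $\mu$ if both of its members prefer $e$ to their assignments in $\mu$. A *submarket* is a set $\mathcal F\subseteq\mathcal E$ with the induced preferences. A matching $\mu\subseteq\mathcal F$ is *stable in $\mathcal F$* if no pair of $\mathcal F$ blocks it. Every submarket has a stable matching (Gale and Shapley 1962).

Let $\nu\le n/2$ be the largest size of a matching in $\mathcal E$. By König's theorem, some $\nu$ agents meet every pair. In particular, $m\le\Delta\nu$.

**Definition 1.** An *$\epsilon$-stable outcome* is a matching $\mu$ together with a set $Z$ of at most $\epsilon\nu$ unmatched agents such that every pair blocking $\mu$ contains an agent of $Z$.

Thus $\mu$ is exactly stable once $Z$ is excluded. Measuring $Z$ against $\nu$ keeps the definition meaningful when most agents cannot be matched.

**Assumption 1.** Each agent knows its side, its own list, $\Delta$, and the accuracy parameters. In each synchronous round, it may send one message to each acceptable partner. All agents see a common sequence of fair random bits.

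Section 4 removes the random bits.

### 2.2 The Estimator

For a vector $\mathbf x\ge0$ indexed by pairs, define
$$x(v)=\sum_{e\ni v}x_e,\qquad x(v,e)=\sum_{f\succ_v e}x_f .$$
We call $x(v)$ the *load* of $v$. If $x_e$ is read as the probability that $e$ is matched, then $x(v,e)$ is the probability that $v$ does better than $e$. The *slack* of a pair $e=ab$ and the *loss* of $\mathbf x$ are
$$s_e(\mathbf x)=x(a,e)+x(b,e)+x_e-1,\qquad L(\mathbf x)=\langle\mathbf x,\mathbf s(\mathbf x)\rangle. \tag{1}$$
For a matching $\mu$, the slack is $0$ on the pairs of $\mu$, is $-1$ on blocking pairs, and is nonnegative elsewhere. Hence $s_e\ge0$ is a revealed-preference inequality: if a pair is not chosen, one of its members has chosen something better.

**Definition 2.** A *$\lambda$-estimate* for a submarket $\mathcal F$ is any vector $\widehat{\mathbf x}\ge0$ supported on $\mathcal F$ such that
$$s_e(\widehat{\mathbf x})\ge0\quad\text{for all }e\in\mathcal F,\qquad L(\widehat{\mathbf x})\le\lambda\nu. \tag{2}$$

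Every stable matching is a $0$-estimate. Our later arguments apply to every solution of (2), and Algorithm 1 computes one.

The algorithm uses the following one-round *exchange at $\mathbf x$*, with a precision parameter $\rho$. For each of its pairs $e$, agent $v$ sends its partner a multiple of $\rho/4$ in $[u,u+\rho/2]$, where $u=x(v,e)+x_e/2$. Evaluating $u$ to within $\rho/8$ suffices to find such a number. Both members add the two reports and subtract one. The result $\widetilde s_e(\mathbf x)$ satisfies
$$s_e(\mathbf x)\le\widetilde s_e(\mathbf x)\le s_e(\mathbf x)+\rho. \tag{3}$$

**Algorithm 1: Agents' Estimator**

*Input:* a submarket $\mathcal F$ and $\beta\in(0,1/5]$.

1. Set $\eta=1/20$ and $T=\lceil40\ln(3\Delta)/\beta\rceil$. Let $\rho$ be the power of two in $(\beta/4,\beta/2]$. Set $x_{1,e}=1/\Delta$ for $e\in\mathcal F$.
2. For $t=1,\dots,T$:
   - Exchange at $\mathbf x_t$, and set $w_{t,e}=x_{t,e}\exp(-\eta\widetilde s_e(\mathbf x_t))$.
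   - Exchange at $\mathbf w_t$, and set $x_{t+1,e}=x_{t,e}\exp(-\eta\widetilde s_e(\mathbf w_t))$.
3. Let $\overline{\mathbf w}=T^{-1}\sum_t\mathbf w_t$. By a fixed rounding rule, return for each $e\in\mathcal F$ a dyadic number $\widehat x_e$ with
$$(1+2\beta)\overline w_e\le\widehat x_e\le(1+2\beta)\overline w_e+\beta/\Delta .$$

The weights of a pair are determined by the reports sent on that pair. Both members therefore know them, and no real numbers are transmitted. Step 3 pads the average by enough to make every inequality hold exactly.

### 2.3 Identifiability and Consistency

We begin with an identity that holds for all preferences.

**Proposition 1.** *For all $\mathbf x,\mathbf y\ge0$,*
$$\langle\mathbf x,\mathbf s(\mathbf y)\rangle+\langle\mathbf y,\mathbf s(\mathbf x)\rangle=\sum_v\Big(x(v)y(v)-\frac{x(v)+y(v)}2\Big). \tag{4}$$
*In particular, $L(\mathbf x)=\frac12\sum_vx(v)(x(v)-1)$, and $L$ is convex.*

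A market may have many stable matchings, so the inequalities cannot identify partners. They do identify loads, and the error is linear in the violations.

**Proposition 2 (Identifiability).** *Let $\mathbf y\ge0$ have all loads at most one. Let $\mu$ be a matching, let $Z$ be a set of agents, and let $r_v\ge0$ for every $v$. Suppose that $s_e(\mathbf y)\ge-r_a-r_b$ for every $e=ab\in\mu$. Suppose also that every pair $e$ that blocks $\mu$ and has $y_e>0$ meets $Z$. Then*
$$\sum_v|y(v)-\mu(v)|\le2\sum_vr_v+2|Z|.$$

With $r_v=0$ and $Z=\emptyset$, this recovers the classical fact that all stable matchings of $\mathcal F$ match the same set of agents. We denote that set by $V(\mathcal F)$.

The next two results concern Algorithm 1. The first shows that loads stay bounded although the algorithm never normalizes them. The second charges the loss to the decrease in total weight.

**Proposition 3.** *All loads of $\mathbf x_1,\dots,\mathbf x_{T+1}$ are at most $3$. Moreover, $\frac34\mathbf x_t\le\mathbf w_t\le\exp(\eta)\mathbf x_t$, so all loads of $\mathbf w_t$ are at most $3.2$.*

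**Proposition 4.** *For $t=1,\dots,T$,*
$$\eta L(\mathbf w_t)\le\|\mathbf x_t\|_1-\|\mathbf x_{t+1}\|_1+10\eta^2\rho^2\nu .$$

**Theorem 1 (Finite-Round Consistency).** *Algorithm 1 returns a $70\beta$-estimate for $\mathcal F$. It uses $O(\beta^{-1}\log\Delta)$ rounds and messages of $O(\log(1/\beta))$ bits.*

## 3. Agents' Adaptive Truncation Framework

An estimate may spread each agent's weight over $\Delta$ pairs. Its error can then be far larger than any single weight, so it gives no direct way to choose a partner. We use it only to decide which part of a list can be given up.

### 3.1 Randomized Median-Cut Algorithm

Given an estimate $\widehat{\mathbf x}$ for $\mathcal F$, an agent $v$ *cuts its list* by dropping every pair $e$ with $\widehat x(v,e)\ge1/2$. The dropped pairs form a final segment of its list. If all agents on one side cut their lists, the remaining submarket is one of
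$$\mathcal F^{\mathcal A}=\{ab\in\mathcal F:\widehat x(a,ab)<\tfrac12\},\qquad \mathcal F^{\mathcal B}=\{ab\in\mathcal F:\widehat x(b,ab)<\tfrac12\}.$$

**Algorithm 2: Randomized Median Cuts**

*Input:* $\epsilon\in(0,1)$ and a number of phases $K\ge1$.

1. Set $\mathcal E_0=\mathcal E$, $\beta=\epsilon/(16000K)$, and $R=\lceil12/\epsilon\rceil$.
2. For $k=1,\dots,K$:
   - Run Algorithm 1 on $\mathcal E_{k-1}$ with parameter $\beta$.
   - Use the $k$th common bit to select a side.
   - The agents on that side cut their lists and notify their partners. Let $\mathcal E_k$ be the remaining submarket.
3. Run $R$ iterations of deferred acceptance on $\mathcal E_K$. Call an agent in $\mathcal A$ *active* if it is not held and has an untried pair. In each iteration, every active agent proposes along its best untried pair. Every agent in $\mathcal B$ holds its best proposal so far and rejects the others.
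4. Return the matching $\mu$ of held proposals. Let $Z$ consist of the agents that are still active and the unmatched agents that themselves dropped a pair in Step 2.

Each agent knows its own partner and whether it belongs to $Z$.

**Example 1.** Take three agents on each side, with indices modulo three. For $j=0,1,2$, let the pair $a_ib_{i+j}$ have rank $j+1$ for $a_i$ and rank $3-j$ for $b_{i+j}$. Weight $1/3$ on all nine pairs is a $0$-estimate. A cut by $\mathcal A$ keeps the pairs with $j\in\{0,1\}$, and a cut by $\mathcal B$ keeps those with $j\in\{1,2\}$. Each cut preserves a stable matching of the original market. Only the three pairs with $j=1$ survive under both.

### 3.2 Round Bound

We first show that the last observation in Example 1 holds in general.

**Lemma 1.** *For any $\lambda$-estimate, $\mathcal F^{\mathcal A}\cap\mathcal F^{\mathcal B}$ is a matching. Consequently,*
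$$(|\mathcal F^{\mathcal A}|-\nu)^++(|\mathcal F^{\mathcal B}|-\nu)^+\le(|\mathcal F|-\nu)^+ .$$

A random cut therefore halves, in expectation, the number of pairs in excess of $\nu$. A dropped pair cannot block if the agent who dropped it is eventually matched. The next result bounds how often a cut prevents this.

**Proposition 5.** *Let $\widehat{\mathbf x}$ be a $\lambda$-estimate for $\mathcal F$, and let $\mathcal F'$ be either $\mathcal F^{\mathcal A}$ or $\mathcal F^{\mathcal B}$. Let $C$ be the set of agents on the cutting side that drop at least one pair. Then*
$$|V(\mathcal F)\setminus V(\mathcal F')|\le64\lambda\nu,\qquad|C\setminus V(\mathcal F')|\le48\lambda\nu .$$

The proof stretches the retained half of the estimate into a fractional matching on $\mathcal F'$. The stretching is smooth, so the two members of a pair $e$ disagree about its new weight by only $O(\widehat x_es_e(\widehat{\mathbf x}))$. These disagreements sum to $O(L(\widehat{\mathbf x}))$, and Proposition 2 applies.

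Once few pairs remain, deferred acceptance is fast.

**Lemma 2.** *Let $Z_0$ be the set of agents that are active after Step 3. Then $|Z_0|\le|\mathcal E_K|/R$, and every pair of $\mathcal E_K$ that blocks $\mu$ meets $Z_0$.*

**Theorem 2 (Finite-Round Stability Bound).** *Let $\epsilon,\delta\in(0,1)$ and $K=\lceil\log_2(\Delta/\delta)\rceil$. In every market, Algorithm 2 returns an $\epsilon$-stable outcome with probability at least $1-\delta$. It uses*
$$O\big(\epsilon^{-1}K^2\log\Delta\big)$$
*rounds, $K$ common random bits, and messages of $O(\log(2K/\epsilon))$ bits.*

For constant $\delta$, the bound is $O(\epsilon^{-1}\log^3\Delta)$ and does not depend on $n$.

**Remark 1.** Run the algorithm with $\epsilon/(3\Delta)$ in place of $\epsilon$. Since $\mu$ is maximal once $Z$ is excluded, $\nu\le2|\mu|+|Z|$, and so $\nu\le3|\mu|$ on success. At most $\Delta|Z|\le\epsilon|\mu|$ pairs then block. Thus, with shared random bits, the guarantee of Floréen et al. (2010) takes $O(\epsilon^{-1}\Delta\log^3\Delta)$ rounds in place of $O(\epsilon^{-1}\Delta^2)$.

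The usual parity argument on paths shows that the dependence on $\epsilon$ is optimal.

**Proposition 6.** *Let $\epsilon\le1/4$. An algorithm that returns an $\epsilon$-stable outcome with probability greater than $1/2$ in every market needs at least $\lceil1/\epsilon\rceil-3$ rounds. This holds on arbitrarily large markets with $\Delta=2$, even with unbounded messages. Returning a stable matching with probability greater than $1/2$ in every market with $n\ge3$ agents requires at least $n-2$ rounds.*

## 4. Exact Stability and Parallel Computation

The random bits serve only to choose a side. Agents that can count the surviving pairs may choose the better side instead. We state the result in the standard CONGEST model, where agents know $n$, have distinct $O(\log n)$-bit identifiers, and send $O(\log n)$-bit messages.

**Theorem 3 (Round Complexity of Stable Matching).** *Let $1/n\le\epsilon<1$, and suppose the agents know a bound $D$ on the diameter of every connected component. A deterministic CONGEST algorithm finds an $\epsilon$-stable outcome in $O(\epsilon^{-1}\log^3\Delta+D\log\Delta)$ rounds. In particular, an exactly stable matching can be found deterministically in $O(n\log^3\Delta)$ rounds in every market.*

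Together with Proposition 6, this shows that the worst-case round complexity is $\widetilde\Theta(n)$, with or without randomness.

**Remark 2.** The diameter term can also be removed without shared bits. Chang and Ghaffari (2021) give a deterministic CONGEST algorithm that, in $\mathrm{poly}(\gamma^{-1}\log n)$ rounds, removes at most $\gamma n$ vertices and leaves components of diameter $\mathrm{poly}(\gamma^{-1}\log n)$. Apply it with $\gamma=\epsilon/2$, and then apply Theorem 3 with parameter $\max\{\epsilon/2,1/n\}$. This excludes at most $\epsilon n$ agents and takes $\mathrm{poly}(\epsilon^{-1}\log n)$ rounds.

The agents perform little more than prefix sums, so the procedure is also a parallel algorithm. For the exact result, consider a graph with a total order on its edges. Its *greedy*, or *lexicographically first*, maximal matching is obtained by scanning the edges in order and taking each edge whose endpoints are both free. Serial dictatorship is the case in which edges are ordered first by applicant and then by that applicant's preferences.

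**Theorem 4 (Parallel Bounds).**

*(i) For $1/n\le\epsilon<1$, an $\epsilon$-stable outcome of any market can be computed with depth $\widetilde O(1/\epsilon)$ and work $\widetilde O((m+n)/\epsilon)$.*

*(ii) For any graph with $n$ vertices and $m$ edges, bipartite or not, and any order on its edges, the greedy matching can be computed exactly with depth $\widetilde O(\sqrt n)$ and work $\widetilde O((m+n)\sqrt n)$.*

For part (ii), we exclude at most $\sqrt n$ agents and then readmit them one at a time. Under a common order on the pairs, a rejection chain never revisits an agent, so it can be traced in parallel.

## 5. Conclusion and Future Directions

We have determined, up to logarithmic factors, how many rounds a market needs in the worst case to become stable for all of its agents or for all but a given fraction. The method has two parts. An estimator built from revealed-preference inequalities identifies who will be matched. Random median cuts then resolve who is matched to whom.

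Several questions remain. We do not show that exact stable matching is in NC. For general preferences we also do not improve the exact parallel bound of Feder et al. (2000), because rejection chains may then revisit agents. On networks of small diameter, the exact round complexity lies between the $\widetilde\Omega(\sqrt n)$ bound of Kipnis and Patt-Shamir (2009) and our $\widetilde O(n)$. Finally, it would be useful to find the right power of $\log\Delta$ in Theorem 2, and to obtain such a bound independent of $n$ without shared randomness.

## Appendix A. Proofs of All Results

### A.1 Results in Section 2

Since some $\nu$ agents meet every pair, every $\mathbf x\ge0$ satisfies
$$\|\mathbf x\|_1\le\nu\max_vx(v). \tag{5}$$

**Proof of Proposition 1.** Write $s_e(\mathbf y)=\sum_{v\in e}\big(y(v,e)+y_e/2-1/2\big)$. For a fixed agent $v$,
$$\sum_{e\ni v}\Big[x_e\big(y(v,e)+\tfrac12y_e\big)+y_e\big(x(v,e)+\tfrac12x_e\big)\Big]=x(v)y(v),$$
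because each product $x_ey_f$ with $e,f\ni v$ has total coefficient one. The constant terms contribute $-(x(v)+y(v))/2$. Summing over $v$ gives (4). Taking $\mathbf y=\mathbf x$ gives the formula for $L$. ∎

**Proof of Proposition 2.** Since $y(v)\in[0,1]$ and $\mu(v)\in\{0,1\}$, we have $|y(v)-\mu(v)|=y(v)+\mu(v)-2y(v)\mu(v)$. By (4),
$$\sum_v|y(v)-\mu(v)|=-2\langle\boldsymbol\mu,\mathbf s(\mathbf y)\rangle-2\langle\mathbf y,\mathbf s(\boldsymbol\mu)\rangle .$$
The pairs of $\mu$ are disjoint, so $\langle\boldsymbol\mu,\mathbf s(\mathbf y)\rangle\ge-\sum_vr_v$. The slack $s_e(\boldsymbol\mu)$ is negative only on blocking pairs, where it equals $-1$. Hence $\langle\mathbf y,\mathbf s(\boldsymbol\mu)\rangle\ge-\sum_{v\in Z}y(v)\ge-|Z|$. ∎

**Proof of Proposition 3.** The loads of $\mathbf x_1$ are at most one. Suppose that those of $\mathbf x=\mathbf x_t$ are at most $3$, and write $\mathbf w=\mathbf w_t$. As $\rho\le0.1$, (3) gives $-1\le\widetilde s_e(\mathbf x)\le5.1$. Therefore
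$$\tfrac34x_e\le\exp(-0.255)\,x_e\le w_e\le\exp(\eta)\,x_e ,$$
and the loads of $\mathbf w$ are at most $3\exp(\eta)<3.2$.

For $v\in e$, it follows that
$$\widetilde s_e(\mathbf w)\ge w(v,e)+\tfrac12w_e-1\ge\tfrac34\big(x(v,e)+\tfrac12x_e\big)-1 .$$
Put $c=3\eta/4=3/80$. The intervals $[x(v,e),x(v,e)+x_e]$ for $e\ni v$ tile $[0,x(v)]$. The midpoint rule underestimates the integral of a convex function, so
$$x_{t+1}(v)\le\exp(\eta)\sum_{e\ni v}x_e\exp\big(-c(x(v,e)+\tfrac12x_e)\big)\le\exp(\eta)\int_0^3\exp(-cu)\,du .$$
Using $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, the integral is at most $3(1-1.5c+1.5c^2)<3(1-\eta)$. Since $\exp(\eta)(1-\eta)\le1$, we obtain $x_{t+1}(v)\le3$. ∎

**Proof of Proposition 4.** Write $\mathbf x=\mathbf x_t$, $\mathbf w=\mathbf w_t$, and $d_e=\eta(\widetilde s_e(\mathbf x)-\widetilde s_e(\mathbf w))$. All sums over pairs run over $\mathcal F$. We have
$$x_{t+1,e}=w_e\exp(d_e),\qquad-\eta\widetilde s_e(\mathbf w)=d_e+\ln(w_e/x_e).$$
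Substituting these gives
$$\|\mathbf x\|_1-\|\mathbf x_{t+1}\|_1-\eta\langle\mathbf w,\widetilde{\mathbf s}(\mathbf w)\rangle=\sum_e\Big(x_e-w_e+w_e\ln\frac{w_e}{x_e}\Big)-\sum_ew_e\big(\exp(d_e)-1-d_e\big). \tag{6}$$

Let $Q=\sum_e(x_e-w_e)^2/x_e$. By Taylor's theorem, each term of the first sum in (6) is at least $(x_e-w_e)^2/(2\max\{x_e,w_e\})$. By Proposition 3, that sum is at least $Q/3$.

For the second sum, let $H_v=\sum_{e\ni v}|x_e-w_e|$. The Cauchy–Schwarz inequality gives $H_v^2\le x(v)\sum_{e\ni v}(x_e-w_e)^2/x_e$, and hence $\sum_vH_v^2\le6Q$. By (1) and (3), $|d_e|\le\eta(H_a+H_b+\rho)$ for $e=ab$. Also $|d_e|\le1$, because both reported slacks lie in $[-1,5.5]$. Since $\exp(d)-1-d\le d^2$ on $[-1,1]$, the second sum is at most
$$3\eta^2\Big(\sum_vw(v)H_v^2+\rho^2\|\mathbf w\|_1\Big)\le3\eta^2\big(19.2\,Q+3.2\rho^2\nu\big)\le0.15\,Q+10\eta^2\rho^2\nu ,$$
where we used Proposition 3 and (5).

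Thus (6) is at least $-10\eta^2\rho^2\nu$. Finally, $L(\mathbf w)\le\langle\mathbf w,\widetilde{\mathbf s}(\mathbf w)\rangle$ by (3). ∎

**Proof of Theorem 1.** We first check the inequalities in (2). For $e\in\mathcal F$, Proposition 3 gives
$$\frac1\Delta\exp\Big(-\eta\sum_{t=1}^T\widetilde s_e(\mathbf w_t)\Big)=x_{T+1,e}\le3 .$$
Since $s_e$ is affine, (3) and the choice of $T$ imply
$$s_e(\overline{\mathbf w})\ge-\frac{\ln(3\Delta)}{\eta T}-\rho\ge-\beta .$$
The function $s_e+1$ is linear with nonnegative coefficients. Hence $s_e(\widehat{\mathbf x})+1\ge(1+2\beta)(1-\beta)\ge1$.

We next bound the loss. Sum Proposition 4 over $t$, and use $\|\mathbf x_1\|_1\le\nu$ and the convexity of $L$. This gives
$$L(\overline{\mathbf w})\le\frac{\nu}{\eta T}+10\eta\rho^2\nu\le\beta\nu .$$
The loads satisfy $\overline w(v)\le\widehat x(v)\le3.2(1+2\beta)+\beta\le5$. By (5) and $|\mathcal F|\le\Delta\nu$,
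$$\sum_v\big(\widehat x(v)-\overline w(v)\big)\le2\big(2\beta\cdot3.2\nu+\beta\nu\big)=14.8\beta\nu .$$
The derivative of $u(u-1)/2$ is at most $4.5$ on $[0,5]$. Proposition 1 therefore gives $L(\widehat{\mathbf x})\le\beta\nu+4.5\cdot14.8\beta\nu\le70\beta\nu$.

There are $2T$ exchanges. Each report is a multiple of $\rho/4$ in $[0,4]$, so it has $O(\log(1/\beta))$ bits. ∎

### A.2 Results in Section 3

**Proof of Lemma 1.** Let $e=ab$ belong to both sets. Since $s_e(\widehat{\mathbf x})\ge0$,
$$\widehat x(a,e)<\tfrac12<1-\widehat x(b,e)\le\widehat x(a,e)+\widehat x_e .$$
The open intervals $(\widehat x(a,f),\widehat x(a,f)+\widehat x_f)$ for $f\ni a$ are disjoint, so at most one of them contains $1/2$. The same argument applies to $b$. The intersection is therefore a matching, and $|\mathcal F^{\mathcal A}|+|\mathcal F^{\mathcal B}|\le|\mathcal F|+\nu$.

If both positive parts on the left of the claimed inequality are nonzero, the claim follows from this bound. Otherwise it follows because both sets are subsets of $\mathcal F$. ∎

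**Proof of Proposition 5.** By symmetry, assume $\mathcal F'=\mathcal F^{\mathcal A}$. Write $\mathbf x=\widehat{\mathbf x}$ and $s_e=s_e(\mathbf x)\ge0$ for $e\in\mathcal F$. Define
$$\Phi(u)=\begin{cases}0,&u\le0,\\8u^2,&0\le u\le1/4,\\1-8(1/2-u)^2,&1/4\le u\le1/2,\\1,&u\ge1/2.\end{cases}$$
This function is nondecreasing, and its derivative is $16$-Lipschitz on $\mathbb R$. For $e=ab\in\mathcal F$ with $a\in\mathcal A$, set
$$y^a_e=\Phi\big(x(a,e)+x_e\big)-\Phi\big(x(a,e)\big),\qquad y^b_e=\Phi\big(1-x(b,e)\big)-\Phi\big(1-x(b,e)-x_e\big).$$
Let $y_e=\min\{y^a_e,y^b_e\}\ge0$ and $r_v=\sum_{e\ni v}(y^v_e-y_e)\ge0$. We establish three properties of $\mathbf y$.

*Loads and support.* The sums telescope:
$$\sum_{e\ni a}y^a_e=\Phi(x(a))\le1,\qquad\sum_{e\ni b}y^b_e=1-\Phi(1-x(b))\le1. \tag{7}$$
Thus all loads of $\mathbf y$ are at most one. If $x(a,e)\ge1/2$, then $y^a_e=0$, so $\mathbf y$ is supported on $\mathcal F'$.

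*Total disagreement.* By (1), $1-x(b,e)-x_e=x(a,e)-s_e$. Therefore
$$|y^a_e-y^b_e|=\Big|\int_{x(a,e)}^{x(a,e)+x_e}\big(\Phi'(u)-\Phi'(u-s_e)\big)\,du\Big|\le16x_es_e .$$
Summing over pairs gives
$$\sum_vr_v=\sum_e|y^a_e-y^b_e|\le16L(\mathbf x)\le16\lambda\nu. \tag{8}$$

*Slacks.* For every $e=ab\in\mathcal F$, telescoping gives
$$y(a,e)+y_e\ge\Phi\big(x(a,e)+x_e\big)-r_a,\qquad y(b,e)\ge1-\Phi\big(1-x(b,e)\big)-r_b .$$
Since $x(a,e)+x_e\ge1-x(b,e)$ and $\Phi$ is nondecreasing, adding these inequalities yields $s_e(\mathbf y)\ge-r_a-r_b$.

Now let $\chi$ be stable in $\mathcal F$ and $\chi'$ be stable in $\mathcal F'$. Both are subsets of $\mathcal F$, and no pair in the support of $\mathbf y$ blocks either of them. Proposition 2 with $Z=\emptyset$ and (8) give
$$\sum_v|y(v)-\chi(v)|\le32\lambda\nu,\qquad\sum_v|y(v)-\chi'(v)|\le32\lambda\nu .$$
The first claim follows from the triangle inequality.

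If $a\in C$, then $x(a)\ge1/2$, so $y(a)+r_a=1$ by (7). If also $a\notin V(\mathcal F')$, this reads $|y(a)-\chi'(a)|+r_a=1$. Summing over such agents gives $|C\setminus V(\mathcal F')|\le32\lambda\nu+16\lambda\nu$. ∎

**Proof of Lemma 2.** Let $n_j$ be the number of proposals in iteration $j$, counting also a hypothetical iteration $R+1$. The number of held proposals never decreases, so at most $n_j$ agents are rejected in iteration $j$. Only these agents can propose in the next iteration, and hence $n_{j+1}\le n_j$. Each pair is tried at most once. It follows that $|Z_0|=n_{R+1}\le|\mathcal E_K|/R$.

Suppose that $a\in\mathcal A\setminus Z_0$ prefers $ab\in\mathcal E_K$ to its assignment. Then $a$ has proposed to $b$ and has been rejected. So $b$ holds a better proposal, and $ab$ does not block. ∎

**Proof of Theorem 2.** The agents of $Z$ are unmatched by construction. We first show that every blocking pair meets $Z$. For pairs of $\mathcal E_K$, this is Lemma 2. Any other pair $e$ was dropped by one of its members $v$ in some phase $k$. If $v\notin Z$, then $v$ is matched through a pair of $\mathcal E_K\subseteq\mathcal E_k$. Agent $v$ dropped a final segment of its list, so it prefers that pair to $e$, and $e$ does not block.

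We next bound $|Z|$. By Theorem 1, each phase uses a $\lambda$-estimate with $\lambda=70\beta$. Let $V_k=V(\mathcal E_k)$, let $C_k$ be the set of agents that drop a pair in phase $k$, and let $U$ be the set of agents matched by $\mu$. Apply Proposition 2 to $\mu$, taking $\mathbf y$ to be a stable matching of $\mathcal E_K$, $r_v=0$, and the exceptional set $Z_0$. This gives $|V_K\setminus U|\le2|Z_0|$.

An agent of $C_k\setminus U$ lies in $C_k\setminus V_k$, or in $V_{j-1}\setminus V_j$ for some $j>k$, or in $V_K\setminus U$. By Proposition 5 and Lemma 2, for every sequence of selected sides,
$$\begin{aligned}|Z|&\le|Z_0|+\sum_{k=1}^K\big(|C_k\setminus V_k|+|V_{k-1}\setminus V_k|\big)+|V_K\setminus U|\\&\le112K\lambda\nu+3|Z_0|\le\frac{\epsilon\nu}2+\frac{\epsilon|\mathcal E_K|}4 .\end{aligned} \tag{9}$$
The outcome is therefore $\epsilon$-stable whenever $|\mathcal E_K|\le2\nu$.

Let $X_k=(|\mathcal E_k|-\nu)^+$. The estimate in phase $k$ depends only on the first $k-1$ bits. Lemma 1 gives $\mathbb E X_k\le\frac12\mathbb E X_{k-1}$, so $\mathbb E X_K\le2^{-K}\Delta\nu\le\delta\nu$. By Markov's inequality, $|\mathcal E_K|>2\nu$ has probability at most $\delta$.

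The algorithm uses $K(2T+1)+2R=O(\epsilon^{-1}K^2\log\Delta)$ rounds. The message size follows from Theorem 1. ∎

**Proof of Proposition 6.** Consider a path $v_0,v_1,\dots,v_\ell$ with $\ell\ge2$, in which each agent prefers its neighbor of lower index. It comes in two types, depending on whether the pair $v_0v_1$ is present. The unique stable matching is $\{v_0v_1,v_2v_3,\dots\}$ in the first type and $\{v_1v_2,v_3v_4,\dots\}$ in the second. Thus $v_\ell$ is matched in exactly one type. Only the inputs of $v_0$ and $v_1$ depend on the type. After at most $\ell-2$ rounds, the output of $v_\ell$ does not depend on it.

Take $N$ disjoint paths with independent, uniformly random types, and fix the algorithm's random bits. The number of paths on which the output of $v_\ell$ disagrees with the stable matching is binomial with parameters $N$ and $1/2$. It is at least $N/2$ with probability at least $1/2$. Each such path contains a blocking pair and must therefore contain an agent of $Z$.

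For $\ell=\lceil1/\epsilon\rceil-2$, we have $\epsilon\nu\le\epsilon N(\ell+1)/2<N/2$. Averaging shows that, for some choice of types, the algorithm fails with probability at least $1/2$. Hence at least $\ell-1$ rounds are needed. For exact stability, take $N=1$ and $\ell=n-1$. ∎

### A.3 Results in Section 4

**Proof of Theorem 3.** We treat each connected component separately, since both $\nu$ and $|Z|$ add over components. The agents elect a leader and construct a breadth-first tree in $O(D)$ rounds. They then run Algorithm 2 with $K=\lceil\log_2\Delta\rceil$.

In each phase, they use the tree to count the pairs that would survive each of the two cuts, and they select a side with the smaller count. This takes $O(D)$ additional rounds per phase. Lemma 1 now gives $X_k\le X_{k-1}/2$ in every phase. Hence $|\mathcal E_K|\le2\nu$, and the outcome is $\epsilon$-stable by (9). Because $\epsilon\ge1/n$, all messages have $O(\log n)$ bits.

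For the last assertion, take $D=n$ and $\epsilon=1/n$. Then $|Z|\le\nu/n<1$, so $Z$ is empty. ∎

**Proof of Theorem 4.** (i) Run Algorithm 2 with the deterministic choice of sides from the previous proof. The weights $x_{t,e}$ and $w_{t,e}$ are represented by their exponents, which are rationals with $O(\log n)$ bits. These weights are at most $3.2$, and each can be evaluated to any fixed inverse-polynomial absolute precision in polylogarithmic time. Such precision suffices for the reports and for Step 3 of Algorithm 1.

An exchange, a cut, a count, and an iteration of deferred acceptance each reduce to prefix sums or minima over the lists. Each therefore takes polylogarithmic depth and $\widetilde O(m+n)$ work. There are $\widetilde O(1/\epsilon)$ such operations.

(ii) We may assume that the graph is bipartite. Otherwise, make a copy $v'$ of each vertex $v$, and replace each edge $uv$ by the consecutive edges $uv'$ and $vu'$. By induction along the order, the greedy rule takes both new edges if it takes $uv$ in the original graph, and takes neither otherwise.

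Let every agent rank its pairs by the common order $\succ$, with earlier pairs preferred. The first pair belongs to every stable matching. Removing its endpoints and repeating shows that the greedy matching is the unique stable matching.

Apply part (i) with $\epsilon=1/\lceil\sqrt n\rceil$. This gives a stable matching of the market with at most $\sqrt n$ agents excluded. It remains to readmit one agent $z$ with polylogarithmic depth and $\widetilde O(m+n)$ work. By symmetry, let $z\in\mathcal A$. Let $\mu$ be the current matching, and consider only $z$ and the agents already admitted.

For $a=z$ and for each matched $a\in\mathcal A$, let $g(a)$ be the best pair $ab$, if there is one, that satisfies both conditions below:

- If $a$ is matched, then $ab$ is strictly worse than the pair $\mu_a$ of $\mu$ containing $a$.
- Agent $b$ is unmatched or prefers $ab$ to its pair in $\mu$.

If $g(a)=ab$ exists and $b$ is matched, draw a pointer from $a$ to the partner of $b$. Following the pointers from $a_0=z$ gives agents $a_0,a_1,\dots$ with
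$$g(a_0)\succ\mu_{a_1}\succ g(a_1)\succ\mu_{a_2}\succ\cdots .$$
No agent on either side repeats, so the sequence ends at some $a_k$. Remove $\mu_{a_1},\dots,\mu_{a_k}$ from $\mu$, and add those pairs $g(a_0),\dots,g(a_k)$ that exist. The result $\mu'$ is a matching in which no agent of $\mathcal B$ is worse off.

To check stability, suppose that $a\in\mathcal A$ prefers $ab$ to its assignment in $\mu'$. There are three cases.

- If $a\ne z$ and $a$ also prefers $ab$ to its assignment in $\mu$, then $b$ has a better pair in $\mu$, because $\mu$ is stable without $z$.
- If $ab\in\mu$, then this pair was removed, and $b$ received a better one.
- Otherwise, $a$ lies on the path and $ab$ satisfies the first condition above. By the choice of $g(a)$, or its nonexistence, $ab$ fails the second condition. So $b$ has a better pair in $\mu$.

In every case, $ab$ does not block $\mu'$. Hence $\mu'$ is stable after $z$ is readmitted.

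All pointers depend only on $\mu$ and can be computed simultaneously. The path from $z$ is then marked by pointer jumping in polylogarithmic depth and $\widetilde O(n)$ work. Repeating this for at most $\sqrt n$ agents proves the claim. ∎
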